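# Limits of Learning Parsimonious Dynamic Treatment Regimes With a Time-Varying Instrumental Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**: Chen and Zhang (2021) value a dynamic treatment regime (DTR) by a Bellman equation over the transition laws compatible with a time-varying instrumental variable (IV). Their bound for searching a VC class of DTRs is linear in a concentration coefficient $c$, and they ask whether boundedness of $c$ can be relaxed. We determine the minimax cost of this search. Throughout, the total reward lies in $[0,1]$, the estimator must return a member of the class, and regret is measured against the best member. Our minimax rates take the IV-constrained sets as known; estimating them adds a separate term. First, we construct a three-stage model with an arbitrarily strong IV in which a single threshold cannot be learned, uniformly over the baseline covariate law, at any sample size. Second, suppose that log-likelihood ratios of histories have tails controlled by a random variable $L$. For $K\ge4$ stages and VC dimension $d$ per stage, the worst-case regret is of exact order $\mathbb E\min\{1,\sqrt{Kd(\log(eK)+L)/n}\}$. In particular, the price of a coefficient $c\ge4^K$ is $\sqrt{\log c}$. Third, for constant weights and time-varying covariates with $m\ge3$ values, we find the exact order in terms of the noncompliance rate, with no concentration assumption.

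**Keywords**: Dynamic treatment regime, Instrumental variable, Minimax lower bound, Partial identification, Policy learning

## 1 Introduction

An instrumental variable rarely identifies the effect of a sequence of treatments. It only confines each transition law to a set. Chen and Zhang (2021) built a Bellman equation from a weighted average of the worst and best cases over these sets, and estimated DTRs within parsimonious classes such as shallow trees. Their Theorem 6.1 charges the search over the stage-$k$ class $\Pi_k$ an error proportional to $c_k\sqrt{\mathrm{vc}(\Pi_k)/n}$. Here $c_k$ bounds the likelihood ratio between any IV-compatible law of the history and its observed law. This coefficient can be exponential in $k$. It is infinite if noncompliers could have any of infinitely many covariate values. Whether the assumption $c_k<\infty$ can be relaxed is the first open problem of their paper.

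One might expect $c_k$ to matter only for estimating the transitions. We show that this is false, and find what the search costs when the IV-constrained sets are given. Without any assumption, even a threshold on one covariate may be unlearnable. With an assumption, the cost is far below the existing bound: it depends on the square root of the log-likelihood ratio, and only on average. Our upper and lower bounds match up to absolute constants.

Best-in-class regret has been studied under point identification (Athey and Wager, 2021; Nie et al., 2021; Sakaguchi, 2024) and under single-stage ambiguity about outcomes (Wang et al., 2024). There, the law of the covariates on which a rule acts is not ambiguous. Our setting is closer to adversarially robust classification. Montasser et al. (2019) constructed a class of VC dimension one that no proper learner can learn robustly, and we borrow their idea of indexing hypotheses by subsets of the population. When each input has $k$ perturbations, the robust zero-one loss class has VC dimension $O(d\log k)$ (Attias et al., 2022; see also Montasser et al., 2019). Raman et al. (2023) study losses between the average and the worst case. These works concern one round of perturbation. We treat many rounds, mixtures of worst and best cases, and arbitrary likelihood ratio tails, and our impossibility result holds for ordinary thresholds.

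Section 2 fixes notation. Section 3 gives the impossibility result, and Sections 4 and 5 give the two minimax rates. Section 6 discusses their scope. Proofs are in the appendices. References to results of Chen and Zhang follow their April 2021 version.

## 2 Estimating Parsimonious Dynamic Treatment Regimes with an Instrumental Variable

### 2.1 Weighted Values and Best-in-Class Regret

Histories are $h_1=x_1$ and $h_{k+1}=(h_k,a_k,x_{k+1})$, with $a_k\in\{\pm1\}$. Intermediate rewards are recorded in the covariates, and the last observation $X_{K+1}=Y\in[0,1]$ is the total reward. To avoid measurability questions, each observation has a known countable range, which may depend on the past. Each pair $(h_k,a)$ has a nonempty *IV-constrained set* $\mathcal P_{h_k,a}$ of laws for $X_{k+1}$, and a weight $\lambda(h_k,a)\in[0,1]$.

**Definition 2.1** (Weighted value; Chen and Zhang, Definition 4.3). For a DTR $\pi=(\pi_1,\dots,\pi_K)$, let $V^\pi_{K+1}=Y$. With $a=\pi_k(h)$ and $\lambda=\lambda(h,a)$, let
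$$
V_k^\pi(h)=\lambda\inf_{p\in\mathcal P_{h,a}}\mathbb E_pV^\pi_{k+1}(h,a,X_{k+1})+(1-\lambda)\sup_{p\in\mathcal P_{h,a}}\mathbb E_pV^\pi_{k+1}(h,a,X_{k+1}).
$$
We write $V^\pi=V_1^\pi$.

A *model* $M$ consists of these sets and of the conditional law, given $X_1$, of the observed trajectory and instruments. The law $P$ of $X_1$ is unrestricted, and $Pf$ denotes the mean of $f(X_1)$. For a class $\Pi=\Pi_1\times\dots\times\Pi_K$, define
$$
\mathrm{Reg}_P(\hat\pi)=\sup_{\pi\in\Pi}PV^\pi-PV^{\hat\pi},\qquad \mathfrak R_n(M,\Pi)=\inf_{\hat\pi}\sup_P\mathbb E\,\mathrm{Reg}_P(\hat\pi).
$$
The infimum is over possibly randomized estimators with values in $\Pi$ that know $M$ and observe $n$ independent trajectories. Such an estimator knows every contrast function exactly. Our lower bounds therefore also apply when $M$ must be estimated.

Chen and Zhang compare $\hat\pi$ with the unrestricted optimum. Their loss equals $\mathrm{Reg}_P(\hat\pi)$ plus the gap between that optimum and the best member of $\Pi$. By their Lemma B.1, the gap is at most their approximation error. An upper bound on $\mathrm{Reg}_P$ thus gives a bound of their form.

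The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write $\wedge$ and $\vee$ for minimum and maximum, and $[N]=\{1,\dots,N\}$.

### 2.2 Encouragement Models

All our lower bounds use sequential trials with one-sided noncompliance. At stage $k$, the instrument $Z_k$ is a fair coin. Independently of $Z_k$ and the past, the unit is a never-taker with probability $\varepsilon_k<1$ and a complier otherwise. It receives $+1$ exactly when it is a complier and $Z_k=+1$.

Let $\mu_h$ be the law of the next observation for treated compliers. The response of never-takers to treatment is never seen, so the sharp set is
$$
\mathcal P_{h,+1}=\{(1-\varepsilon_k)\mu_h+\varepsilon_k\nu:\ \nu\text{ is any law on the range of }X_{k+1}\}.\tag{2.1}
$$
The set $\mathcal P_{h,-1}$ is a singleton, identified from $Z_k=-1$. Whenever $\varepsilon_k>0$ we require $\mu_h$ to have full support, so that every possible history is observed with positive probability given $X_1$. We call this an *encouragement model*.

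The construction in Section 4.4 of Chen and Zhang produces exactly these sets when the Manski–Pepper bounds are imposed on all indicator functions. Sets of the form (2.1) also arise without an instrument under stage-specific confounding (Alvarez and Ferrando, 2026).

## 3 A Threshold That Cannot Be Learned

Let $K=3$ and let $X_3\in[0,1]$. For $\theta\in\mathbb R$, the DTR $\pi^\theta$ treats at the first two stages, and treats at the third stage exactly when $X_3>\theta$. Put $\Pi_{\rm thr}=\{\pi^\theta:\theta\in\mathbb R\}$.

For the improvement problem, take the baseline $\pi^{\rm b}=\pi^1$, which never treats at stage three. The relative value of Chen and Zhang's Definition 5.1 is then the worst-case gain
$$
W^\theta(x)=\inf_{p\in\mathcal P_{x,+1}}\mathbb E_p\big[(V_2^{\pi^\theta}-V_2^{\pi^{\rm b}})(x,+1,X_2)\big].
$$

**Theorem 3.1** (Unlearnable threshold). *For every $\varepsilon\in(0,1/2]$ there is a three-stage encouragement model $M$, with $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(\varepsilon,0,0)$, such that the following hold for every $n$.*

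1. *For every choice of weights, $\mathfrak R_n(M,\Pi_{\rm thr})\ge\varepsilon/2$.*
2. *For every estimator $\hat\theta$ and every $\delta>0$, there is a law $P$ with $\sup_\theta PW^\theta\ge\varepsilon/4$ and $\mathbb E\,PW^{\hat\theta}\le\delta$.*

The model is fixed and known; only the law of the baseline covariate is not. The mechanism is as follows. Averaging over $X_3$ turns two step functions of $\theta$ into a narrow bump. The ambiguous law of $X_2$ then lets the worst or best case select whichever bump contains $\theta$. A single threshold can thus index arbitrarily many subsets of the population.

The next result shows that the third stage is needed for thresholds. Its second part translates the example of Montasser et al. (2019) to the present setting.

**Proposition 3.1** (Two stages).

1. *In any two-stage encouragement model, let $\Pi$ fix the first action and threshold a fixed real function of $h_2$. Then $\mathfrak R_n(M,\Pi)\lesssim n^{-1/2}$.*
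2. *For every $\varepsilon\in(0,1)$ there are a two-stage encouragement model with $(\varepsilon_1,\varepsilon_2)=(\varepsilon,0)$ and a class with $\mathrm{vc}(\Pi_k)\le1$ such that $\mathfrak R_n(M,\Pi)\ge\lambda\varepsilon$ for all $n$ and all constant weights $\lambda$. This remains true if $P$ is restricted to laws under which some member of $\Pi$ acts optimally at almost every history.*

In the second part, the stagewise approximation errors and the contrast errors all vanish. So for $\lambda>0$, no estimator satisfies Theorem 6.1 of Chen and Zhang in that model with finite constants, free of $P$, in place of the $c_k$.

## 4 Relaxing the Concentration Assumption

A *selection* $\mathbf p$ picks one law from each $\mathcal P_{h,a}$. Let $q_x^{\pi,\mathbf p}$ be the resulting law of $H_K$ given $X_1=x$ when $\pi$ is followed. Let $L$ be a random variable with values in $[0,\infty]$.

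**Assumption T** (Likelihood ratio tails controlled by $L$). For each $x$ and each $\pi\in\Pi$ there is a reference law $\bar q_x^\pi$ for $H_K$, whose $H_k$-marginal depends on $\pi$ only through $\pi_1,\dots,\pi_{k-1}$ for every $k$, such that
$$
q_x^{\pi,\mathbf p}(E)\le e^t\,\bar q_x^\pi(E)+\Pr(L>t)
$$
for all selections $\mathbf p$, events $E$ and $t\ge0$.

The inequality has the form used in approximate differential privacy (Dwork et al., 2006). Assumption 1 of Chen and Zhang implies Assumption T on the support of $P$, with the observed law as reference and $L=\log c_K$. Under point identification one may take $L=0$. Define
$$
r_n(K,d,L)=\mathbb E\left[1\wedge\sqrt{\frac{Kd\,\{\log(eK)+L\}}{n}}\right].
$$

**Theorem 4.1** (Performance of value search). *Suppose that Assumption T holds and $\mathrm{vc}(\Pi_k)\le d$ for all $k$, where $d\ge1$. Let $\hat V^\pi$ be estimates of $V^\pi$ computed from independent data. Let $\hat\pi\in\Pi$ maximize $n^{-1}\sum_i\hat V^\pi(X_{1,i})$ up to an error $\mathcal E_{\rm opt}$. Then, for any weights and any $P$,*
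$$
\mathbb E\,\mathrm{Reg}_P(\hat\pi)\le\mathcal E_{\rm opt}+2\,\mathbb E\sup_{\pi\in\Pi}|\hat V^\pi(X_1)-V^\pi(X_1)|+C\,r_n(K,d,L),
$$
*where $C$ is an absolute constant. In particular, $\mathfrak R_n(M,\Pi)\lesssim r_n(K,d,L)$.*

**Theorem 4.2** (Matching lower bound). *For all $K\ge4$, $d\ge1$, $n\ge1$ and every law of $L$, there are an encouragement model $M$ and a class $\Pi$ with $\mathrm{vc}(\Pi_k)\le d$ that satisfy Assumption T and, for every choice of weights,*
$$
\mathfrak R_n(M,\Pi)\gtrsim r_n(K,d,L).
$$

Fix $K\ge4$ and $d$, and consider the worst case over all pairs $(M,\Pi)$ allowed by these theorems. By dominated convergence, the regret tends to zero if and only if $L<\infty$ almost surely. By monotone convergence, it is $O(n^{-1/2})$ if and only if $\mathbb E\sqrt L<\infty$.

These conditions are much weaker than a bounded likelihood ratio. For example, suppose that $\mathrm{KL}(q_x^{\pi,\mathbf p}\,\|\,\bar q_x^\pi)\le\kappa$ always holds. The positive part of the log-likelihood ratio then has mean at most $\kappa+1$. Markov's inequality gives Assumption T with $\Pr(L>t)=1\wedge\{(\kappa+1)/t\}$, and $\mathbb E\sqrt L=2\sqrt{\kappa+1}$.

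**Corollary 4.1** (Price of the concentration coefficient). *Let $K\ge4$, $d\ge1$ and $c\ge4^K$. Over all models, weights and classes with $\mathrm{vc}(\Pi_k)\le d$ whose concentration coefficients are at most $c$ for every $P$,*
$$
\sup\mathfrak R_n(M,\Pi)\asymp1\wedge\sqrt{\frac{Kd\log c}{n}}.
$$

Thus a different estimator reduces the factor $c$ in the search error to $\sqrt{\log c}$, and no estimator has smaller best-in-class regret in the worst case.

## 5 Horizon and Instrument Strength

We now express the cost through the strength of the instrument. Let $\mathcal M(K,d,\varepsilon,m)$ consist of the pairs $(M,\Pi)$ with $\mathrm{vc}(\Pi_k)\le d$ that satisfy two conditions for every $k<K$ and every $(h_k,a)$:

* the next observation has at most $m$ possible values;
* there is a law $\mu_{h_k,a}$ with $p\ge(1-\varepsilon)\mu_{h_k,a}$ for all $p\in\mathcal P_{h_k,a}$.

The sharp sets of a valid stagewise IV satisfy the second condition if some instrument value leads a fraction at least $1-\varepsilon$ of the units with history $h_k$ to take action $a$.

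**Theorem 5.1** (Minimax rate under bounded noncompliance). *Let $K\ge4$, $d\ge1$, $m\ge3$ and $\varepsilon\in(0,1)$, and let the weights equal a constant $\lambda\in[0,1]$. Then*
$$
\sup_{\mathcal M(K,d,\varepsilon,m)}\mathfrak R_n\asymp\left(1\wedge\sqrt{\frac{Kd\log(eK)}n}\right)+(1\wedge K\varepsilon)\left(1\wedge\sqrt{\frac{Kd\,(1\vee K\varepsilon)\log m}{n}}\right).
$$
*The upper bound holds for arbitrary weights, and the lower bound is attained by encouragement models.*

The first term is the cost under perfect compliance. Once $K\varepsilon\ge1$, noncompliance adds $K^2d\,\varepsilon\log m$ to the effective dimension $Kd\log(eK)$. By comparison, $c_K\ge2^{K-1}$ whenever $\Pi$ contains all static regimes, because their laws of $H_K$ have $2^{K-1}$ disjoint supports.

The condition $m\ge3$ cannot be dropped. If $m=2$ and $\lambda=1/2$, each step $k<K$ of Definition 2.1 is an expectation under the midpoint of the two extreme laws. Theorem 4.1 then applies with $L=0$, and the second term disappears.

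The weight $\lambda=1/2$ is also the hardest case of the lower bound, since the worst and best cases might cancel. We read the recursion as a random-turn game (Peres et al., 2007), in which one player writes a message into the covariates while the other writes equally often. With three symbols, the message can still be narrowed to a list of two. The code is a variant of those used for zero-error list decoding and perfect hashing (Elias, 1988; Körner and Marton, 1988).

## 6 Discussion

We have determined the statistical cost of searching a VC class under the weighted Bellman equation. Three limits of scope deserve mention.

First, the minimax rates exclude the cost of estimating the IV-constrained sets, which may well be exponential in $K$. Theorem 4.1 accounts for it through estimates of all the $V^\pi$. This asks more than the oracle of Chen and Zhang, which estimates only the contrasts of the optimal DTR. We also make no claim about the computational cost of value search.

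Second, the lower bounds concern Definition 2.1 with sharp sets. One can instead apply Manski–Pepper bounds to each pseudo-outcome using only its a priori range, as the algorithm of Chen and Zhang does. That recursion is in general a relaxation of ours, and our lower bounds do not cover it.

Third, Theorems 4.2 and 5.1 are worst-case statements over both models and classes. It would be interesting to find the rate for a given model and class, and to learn how much smoothness of the transitions removes the obstruction in Theorem 3.1.

## Appendix A Proofs Regarding the Upper Bounds

Let $P_n$ be the empirical law of the baseline covariates. We use two standard facts.

First, under any probability measure, a class of VC dimension at most $d\ge1$ has a $\delta$-net for the disagreement probability of size at most $e(d+1)(2e/\delta)^d\le(30/\delta)^d$. The net can be taken inside the class (Haussler, 1995).

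Second, let a class of $[0,1]$-valued functions have $L_2(P_n)$ covering number at radius $2\gamma$ at most $N(\gamma)$ for every sample. Symmetrization and truncated chaining (Wainwright, 2019, Chapters 4 and 5) give, for every $\alpha\in[0,1]$,
$$
\mathbb E\sup_f|(P_n-P)f|\lesssim n^{-1/2}+\alpha+\int_\alpha^1\sqrt{\log N(\gamma)/n}\,d\gamma.\tag{A.1}
$$

### A.1 Proof of Theorem 4.1

**Lemma A.1** (Comparison of two DTRs). *Let $E$ be the event that $\pi_k(H_k)\ne\pi'_k(H_k)$ for some $k\le K$. Then*
$$
|V^\pi(x)-V^{\pi'}(x)|\le\sup_{\mathbf p}q_x^{\pi',\mathbf p}(E).
$$

*Proof.* Put $G_{K+1}=0$. Set $G_k(h)=1$ if the two DTRs disagree at $h$. Otherwise set $G_k(h)=\sup_p\mathbb E_pG_{k+1}$, where $p$ ranges over the set for their common action.

Both $|\inf_p\mathbb E_pf-\inf_p\mathbb E_pg|$ and $|\sup_p\mathbb E_pf-\sup_p\mathbb E_pg|$ are at most $\sup_p\mathbb E_p|f-g|$. Since values lie in $[0,1]$, backward induction gives $|V_k^\pi-V_k^{\pi'}|\le G_k$. Choosing at every history a law within $\eta$ of the supremum yields a selection with $q_x^{\pi',\mathbf p}(E)\ge G_1(x)-K\eta$. Let $\eta\to0$. ∎

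Fix the sample and $\delta\in(0,1]$. We build a net of $\Pi$ one stage at a time. Given $\pi'_1,\dots,\pi'_{k-1}$, the $H_k$-marginal of $\int\bar q_x^{\pi'}P_n(dx)$ is determined. Let $\pi'_k$ range over a $\delta$-net of $\Pi_k$ for this measure. The resulting net has at most $(30/\delta)^{Kd}$ elements.

For any $\pi\in\Pi$, choose $\pi'_1,\dots,\pi'_K$ successively within $\delta$ of $\pi_1,\dots,\pi_K$. With $E$ as in Lemma A.1, the function $b(x)=\bar q_x^{\pi'}(E)$ satisfies $P_nb\le K\delta$. The lemma and Assumption T give
$$
|V^\pi-V^{\pi'}|\le(1\wedge e^tb)+\Pr(L>t).
$$
Since $(1\wedge z)^2\le z$ for $z\ge0$,
$$
\|V^\pi-V^{\pi'}\|_{L_2(P_n)}\le\sqrt{e^tK\delta}+\Pr(L>t).
$$

For $\gamma\in(0,1)$, let $\ell(\gamma)=\min\{t\ge0:\Pr(L>t)\le\gamma\}$, with $\min\emptyset=\infty$. When $\ell(\gamma)$ is finite, take $t=\ell(\gamma)$ and $\delta=\gamma^2e^{-t}/K$. This shows that the integrand in (A.1) can be taken to be
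$$
\varphi(\gamma)=\sqrt{Kd\{\ell(\gamma)+\log(30K/\gamma^2)\}/n}.
$$
The function $\varphi$ is nonincreasing. Choosing $\alpha=\sup\{\gamma:\varphi(\gamma)>1\}$, or $\alpha=0$ if this set is empty, gives
$$
\mathbb E\sup_\pi|(P_n-P)V^\pi|\lesssim n^{-1/2}+\int_0^1\{1\wedge\varphi(\gamma)\}\,d\gamma\lesssim r_n(K,d,L).
$$
The last step uses three facts: $z\mapsto1\wedge\sqrt z$ is subadditive; $\ell(U)$ has the law of $L$ for uniform $U$; and $\int_0^1\sqrt{\log(30K/\gamma^2)}\,d\gamma\lesssim\sqrt{\log(eK)}$.

Finally, the definition of $\hat\pi$ gives
$$
\mathrm{Reg}_P(\hat\pi)\le\mathcal E_{\rm opt}+2P_n\sup_\pi|\hat V^\pi-V^\pi|+2\sup_\pi|(P_n-P)V^\pi|.
$$
Taking expectations proves the theorem. ∎

### A.2 Proof of the Upper Bound in Theorem 5.1

For $k<K$, write each selected law as $(1-\varepsilon)\mu_{h,a}+\varepsilon\nu_{h,a}$. Define the reference law by replacing every $\nu_{h,a}$ with the uniform law on the range. Expanding the product of the $K-1$ transitions gives
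$$
q=\sum_{S\subseteq[K-1]}\varepsilon^{|S|}(1-\varepsilon)^{K-1-|S|}q_S,
$$
where the probability law $q_S$ uses $\nu$ at the stages in $S$ and $\mu$ elsewhere. The reference law has the same expansion, and $q_S\le m^{|S|}\bar q_S$. Splitting the sum according to whether $|S|\log m\le t$ verifies Assumption T with $L=J\log m$, where $J\sim\mathrm{Binomial}(K-1,\varepsilon)$.

Put $a=Kd\log m/n$. As $J$ is an integer, $1\wedge\sqrt{aJ}\le J(1\wedge\sqrt a)$. Together with Jensen's inequality, this gives
$$
\mathbb E[1\wedge\sqrt{aJ}]\le\min\{K\varepsilon(1\wedge\sqrt a),\ 1\wedge\sqrt{aK\varepsilon}\}.
$$
Theorem 4.1 and subadditivity complete the proof. ∎

### A.3 Proof for Part 1 of Proposition 3.1

At each $h_2$, the stage-two value is monotone in the threshold $\theta$. For each $x_1$, split the range of $X_2$ into a part where this value is nondecreasing and a part where it is nonincreasing. On each part take the $\mu$-integral, the infimum and the supremum of the value, with $\inf\emptyset=1$ and $\sup\emptyset=0$. This gives six $[0,1]$-valued functions of $x_1$, each monotone in $\theta$. By (2.1), a change in $V^\pi(x_1)$ is at most the sum of the absolute changes in these functions. (If the first action is $-1$, the same argument applies with $\varepsilon_1=0$.)

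Within a monotone family, the $L_1(P_n)$ distance equals the difference of the $P_n$-means. Grouping thresholds by the six means, in bins of width $\gamma^2$, gives an $L_2(P_n)$ cover of radius $6\gamma$ and size at most $(1+\gamma^{-2})^6$. Now apply (A.1) with $\alpha=0$ and use value search. ∎

## Appendix B Proofs Regarding the Lower Bounds

Since $M$ is known, an estimator can simulate trajectories from their baseline covariates. We may therefore assume that it observes only $n$ draws from $P$. In the constructions, $Y$ is Bernoulli with the stated mean, and $\varepsilon_k=0$ unless specified. Unspecified transitions and rules at histories that no member of $\Pi$ can reach are fixed arbitrarily.

### B.1 Preliminaries

**Probes.** Consider a rule that treats exactly when a score exceeds $\theta$. A *probe* with interval $I=[\alpha,\beta)$ and height $\eta\in[-1,1]$ draws the score uniformly from $\{\alpha,\beta\}$. Under action $a$, the mean reward is $(1-\eta a)/2$ at $\alpha$ and $(1+\eta a)/2$ at $\beta$. The rule takes different actions at the two scores exactly when $\theta\in I$. The value of the probe is therefore
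$$
\tfrac12+\tfrac\eta2\mathbf 1\{\theta\in I\}.\tag{B.1}
$$

**The class $\Pi(k_0)$.** Its members treat at stages $1,\dots,k_0$. They have one parameter $\theta_g\in[0,1)$ for each *slot* $g=(k,i)$, where $k_0<k\le K$ and $i\in[d]$. The history $h_{k_0+1}$ determines a score and an active slot $(k,i)$. At every stage $k'>k_0$, the rule treats exactly when the score exceeds $\theta_{(k',i)}$. Two histories with the same $i$ cannot be shattered, so each stage has VC dimension at most $d$.

A *probe of slot* $g=(k,i)$ makes $g$ active and lets the reward depend only on the action at stage $k$. Its value is (B.1) with $\theta=\theta_g$.

The next lemma is a form of Assouad's argument.

**Lemma B.1** (Reduction to classification). *Let $x=(u_j,v_j)_j$ have finitely many components, with $u_j\in[N_j]$ and $v_j\in\{0,1\}$. Suppose that*
$$
V^\pi(x)=f(x)+\sum_jw_j\mathbf 1\{\sigma_j^\pi(u_j)=v_j\},
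$$
*where $w_j\ge0$ and $\pi\mapsto(\sigma_j^\pi)_j$ maps $\Pi$ onto $\prod_j\{0,1\}^{N_j}$. Then*
$$
\mathfrak R_n\ge\frac1{16}\sum_jw_j\big(1\wedge\sqrt{N_j/n}\big).
$$

*Proof.* Let $\beta_j=\frac12(1\wedge\sqrt{N_j/n})$, and draw $\tau$ uniformly from $\prod_j\{0,1\}^{N_j}$. Under $P_\tau$ the components are independent, $u_j$ is uniform, and $v_j=\tau_j(u_j)$ with probability $(1+\beta_j)/2$. The regret of $\pi$ is
$$
\sum_j\frac{w_j\beta_j}{N_j}\,\#\{u:\sigma_j^\pi(u)\ne\tau_j(u)\}.
$$
Flipping one bit of $\tau_j$ changes the law of the sample by a Kullback–Leibler divergence of
$$
\frac n{N_j}\beta_j\log\frac{1+\beta_j}{1-\beta_j}\le\frac{4n\beta_j^2}{N_j}\le1.
$$
By Pinsker's inequality, each bit is misestimated with probability at least $(1-2^{-1/2})/2>1/8$. Summing over the bits gives the claim. ∎

The logarithm in the next lemma reflects the $dK\log K$ dimension of $K$-fold unions (Eisenstat and Angluin, 2007). We give a short argument that covers every $d\ge1$.

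**Lemma B.2** (Perfect compliance). *For $K\ge2$ and $d\ge1$ there are a model with perfect compliance and no time-varying covariates, and a class with $\mathrm{vc}(\Pi_k)\le d$, such that $\mathfrak R_n\gtrsim1\wedge\sqrt{Kd\log(eK)/n}$.*

*Proof.* Let $K'=2^b$ be the largest power of two not exceeding $K$, and list $\{0,1\}^b$ as $z_1,\dots,z_{K'}$. Consider points $u=(i,r,l)\in[d]\times[K']\times[b]$. The rule at stage $k\le K'$ has parameters $\theta_{k,1},\dots,\theta_{k,d}\in[K']$. It treats exactly when $r=\theta_{k,i}$ and $z_k(l)=1$. Later stages never treat. For fixed $i$, different parameter values treat disjoint sets, so $\mathrm{vc}(\Pi_k)\le d$.

Let $\sigma^\pi(u)$ indicate that $u$ is ever treated. For fixed $i$, distinct bijections $k\mapsto\theta_{k,i}$ give distinct labelings of $K'b$ points. There are $K'!\ge2^{K'b/2}$ of them. Since $\sum_{s\le N/10}\binom Ns\le2^{0.47N}$, the Sauer–Shelah lemma gives a shattered set of more than $K'b/10$ points. The union of these sets over $i$ is also shattered.

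Take $x=(u,v)$ with $u$ in this union. Let $Y=1$ exactly when the indicator of ever being treated equals $v$. Lemma B.1 applies with $w=1$ and $N\ge dK'b/10\gtrsim Kd\log(eK)$. ∎

### B.2 Proof of Theorem 3.1 and Part 2 of Proposition 3.1

Let $X_1$ range over the triples $(N,u,v)$ with $N\ge1$ and $u,v\in[N]$. Each function $f:[N]\to[N]$ has a graph $\{(N,u,f(u)):u\in[N]\}$. Enumerate all these graphs, for all $N$, as $S_1,S_2,\dots$. Let $P_f$ be uniform on the graph of $f$.

Fix $N$ and draw $f$ uniformly. Given $n$ draws from $P_f$, the values of $f$ at unseen arguments remain uniform. Hence any data-dependent set $\hat S$ that is a graph or is empty satisfies
$$
\mathbb E\,P_f(\hat S)\le(n+1)/N.\tag{B.2}
$$

*Proof of Theorem 3.1.* The intervals $I_i=[(i-1)/i,\ i/(i+1))$, $i\ge1$, partition $[0,1)$. Let $X_2$ range over $\{\mathrm{lo},\mathrm{hi},1,2,\dots\}$. Take $\varepsilon_1=\varepsilon$, and a complier law $\mu$ of full support with $(1-\varepsilon)\mu(\mathrm{hi})=\varepsilon/2$. The model continues as follows.

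* At $X_2=i$, the score $X_3$ comes from a probe with interval $I_i$. Its height is $+1$ if $x_1\in S_i$ and $-1$ otherwise.
* At $\mathrm{lo}$, $X_3=0$. The mean reward is $1/2$ under $-1$ and $0$ under $+1$.
* At $\mathrm{hi}$, $X_3=1$. The mean reward is $1/2$ under $+1$ and $0$ under $-1$.

Put $S(\theta)=S_i$ for $\theta\in I_i$, and $S(\theta)=\emptyset$ for $\theta\notin[0,1)$. Under $\pi^\theta$, the stage-two value equals $1/2$ at all values of $X_2$ but one. The exception is $i$ if $\theta\in I_i$, $\mathrm{lo}$ if $\theta<0$, and $\mathrm{hi}$ if $\theta\ge1$. The exceptional value is $1$ if $x\in S(\theta)$ and $0$ otherwise.

With $f_0(x)=\{1-\varepsilon\lambda(x,+1)\}/2$, formula (2.1) now gives
$$
V^{\pi^\theta}\ge f_0+\varepsilon/2\ \text{ on }S(\theta),\qquad V^{\pi^\theta}\le f_0\ \text{ off }S(\theta).
$$
Under $P_f$, some $S(\theta)$ has probability one. The regret of $\hat\theta$ is thus at least $\varepsilon/2-P_f(S(\hat\theta))$. Applying (B.2) and letting $N\to\infty$ proves the first part.

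For the second part, $W^\theta=0$ when $\theta\ge1$. When $\theta<1$, the stage-two gain over the baseline is $1/2$ at $\mathrm{hi}$. At the exceptional value of $X_2$ it is $1/2$ if $x\in S(\theta)$ and $-1/2$ otherwise. Elsewhere it is zero. Hence $W^\theta\ge\varepsilon/4$ on $S(\theta)$, and $W^\theta\le\varepsilon/4-\varepsilon/2<0$ off $S(\theta)$. In all cases $W^\theta\le\mathbf 1_{S(\theta)}$. Now apply (B.2) with $N\ge(n+1)/\delta$. ∎

*Proof of Part 2 of Proposition 3.1.* Use the same $X_1$, let $X_2$ range over the positive integers, and take $\varepsilon_1=\varepsilon$. The DTR $\pi^{(i)}$ treats at stage one, and treats at stage two exactly when $X_2=i$. This class has VC dimension one.

The reward is $0$ if $a_1=-1$, or if $a_2=+1$ and $x_1\notin S_{X_2}$. It is $1$ otherwise. If $x_1\in S_i$, then $\pi^{(i)}$ acts optimally at every history and has value $1$. If $x_1\notin S_i$, its value is at most $1-\lambda\varepsilon$. By (B.2), the minimax regret is at least $\lambda\varepsilon\{1-(n+1)/N\}$ for every $N$. ∎

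### B.3 Proof of Theorem 4.2 and Corollary 4.1

We assign each dyadic range of $L$ its own block of binary digits of the thresholds. Choose $j^*$ with $2^{j^*}\ge2n$. Put
$$
\alpha_j=\Pr(2^j\le L<2^{j+1})\quad(0\le j<j^*),\qquad\alpha_{j^*}=\Pr(L\ge2^{j^*}).
$$
Let $D_j$ be the set of integers in $(2^{j-1},2^j]$. These sets are disjoint, and $|D_j|\ge2^{j-1}$.

Use the class $\Pi(3)$, which has $G=(K-3)d\ge Kd/4$ slots. The baseline covariate is $x=(u_j,v_j)_{j\le j^*}$. Here $u_j=(g,l)$ consists of a slot and a position $l\in D_j$, and $v_j\in\{0,1\}$. The transitions are as follows.

1. $X_2$ equals the level $j$ with probability $\alpha_j$. With the remaining probability it takes a null value, after which each covariate has a single possible value and the mean reward is $1/2$.
2. At level $j$, $X_3$ ranges over the $m_j=2^{2^j}$ half-open dyadic intervals of length $1/m_j$ in $[0,1)$. The complier law is uniform, and $\varepsilon_2=1/2$.
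3. Given $X_3=I$ and $u_j=(g,l)$, the score $X_4$ comes from a probe of slot $g$ with interval $I$. The $l$-th binary digit is constant on $I$. The height is $+1$ if that digit equals $v_j$, and $-1$ otherwise.

For the reference law, take $\nu$ uniform in (2.1). The likelihood ratio is at most $m_j\le\exp(2^j)$ at level $j$, and equals one at the null value. Since $\sum_{j:2^j>t}\alpha_j\le\Pr(L>t)$, Assumption T holds.

Let $e_j$ indicate that the $l$-th digit of $\theta_g$ equals $v_j$, where $(g,l)=u_j$. By (B.1), the stage-three value at level $j$ is $e_j$ on the interval containing $\theta_g$, and $1/2$ on the other $m_j-1\ge1$ intervals. The stage-two value is therefore
$$
\frac12\left(\frac12+\frac{e_j-1/2}{m_j}\right)+\frac12\left(\frac{1-\lambda}2+\frac{e_j}2\right),
$$
where $\lambda$ may depend on $x$ and $j$ but not on $\pi$. So Lemma B.1 applies with $N_j=G|D_j|$ and $w_j=\alpha_j\{1/4+1/(2m_j)\}$.

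On the event defining $\alpha_j$ for $j<j^*$, we have $N_j\ge KdL/16$. Also $N_{j^*}\ge n$. Hence
$$
\mathfrak R_n\gtrsim\mathbb E\Big[\mathbf 1\{L\ge1\}\big(1\wedge\sqrt{KdL/n}\big)\Big].
$$
The model of Lemma B.2 is point identified, so it satisfies Assumption T for every $L$. The sum of the two lower bounds is at least a constant multiple of $r_n(K,d,L)$. Choosing the construction with the larger bound proves Theorem 4.2.

For Corollary 4.1, the upper bound is Theorem 4.1 with $L=\log c$, since $\log(eK)\le\log c$. For the lower bound, take the constant $L=\log(c/2^K)\ge\frac12\log c$. In both constructions, a prescribed action is observed with probability $1/2$, except at stage two above, where the probability is $1/4$. The transitions contribute a likelihood ratio of at most $e^L$. Every concentration coefficient is thus at most $2^Ke^L=c$. ∎

### B.4 Proof of the Lower Bound in Theorem 5.1

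Consider a game in which a word of length $T$ over $\{0,\dots,m-1\}$ is written one symbol at a time. Fix $\bar\lambda\in[1/2,1]$. Independently for each symbol, the writer is

* a *friend*, with probability $\varepsilon\bar\lambda$;
* an *opponent*, with probability $\varepsilon(1-\bar\lambda)$;
* *chance*, with probability $1-\varepsilon$.

Chance uses a law $\mu$ of full support with $\mu(0)=1-1/(2T)$. The friend maximizes the expectation of a payoff $f$ of the word, and the opponent minimizes it. By backward induction, the value $F(f)$ is obtained by applying, once for each symbol, the operator
$$
f\mapsto(1-\varepsilon)\mathbb E_\mu f+\varepsilon\{\bar\lambda\max f+(1-\bar\lambda)\min f\}.
$$

**Lemma B.3** (Sending a message past the opponent). *Let $m\ge3$. There are an integer $b\gtrsim(1\vee T\varepsilon)\log m$ and a map $\Lambda$ from words to subsets of $[2^b]$ of size at most two such that, for every message $i\in[2^b]$,*
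$$
\rho_i:=F(\mathbf 1\{i\in\Lambda\})\ge\rho:=(1\wedge T\varepsilon)/8.
$$

*Proof.* Draw a chance symbol at every position, whether or not it is used. Let $E_0$ be the event that all these symbols are $0$. It has probability at least $1/2$ and is independent of the sequence of writers. Put $R=13500$ and $r=\lceil R/\varepsilon\rceil$.

*Case 1: $T<r$.* Then $T\varepsilon<R$, so $b=\lfloor\log_2(m-1)\rfloor$ is large enough. Identify the messages with nonzero symbols. Let $\Lambda$ consist of the first nonzero symbol if it exists and is a message, and be empty otherwise.

The friend always writes $i$. This succeeds whenever $E_0$ occurs and the first writer other than chance is the friend. That event has probability at least $\frac14\{1-(1-\varepsilon)^T\}\ge\rho$.

*Case 2: $T\ge r$.* Form $B=\lfloor T/r\rfloor\ge T\varepsilon/(4R)$ disjoint blocks of length $r$, and put $s=r\varepsilon\ge R$.

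We first choose a code. Three independent uniform symbols are pairwise different with probability $p_m=(1-1/m)(1-2/m)\ge2/9$. By Chernoff's bound, three uniform words of length $B$ are pairwise different in at most $B/10$ coordinates with probability at most $\exp\{-B\,\mathrm{kl}(0.1,p_m)\}$, where $\mathrm{kl}$ is the Bernoulli divergence. The ratio $\mathrm{kl}(0.1,p_m)/\log m$ is positive for each $m\ge3$ and tends to $0.9$. It is therefore at least an absolute constant $c_0>0$.

Take $b=1\vee\lfloor(c_0B/3)\log_2m\rfloor$, so that $b\gtrsim T\varepsilon\log m$. A union bound over triples gives $2^b$ codewords of which any three are pairwise different in more than $B/10$ coordinates. For $b=1$ there is nothing to check.

Next we decode. Assign each block a set $O$ of symbols. If the block has more than $1.2s$ nonzero entries, $O$ is empty. Otherwise $O$ contains each nonzero symbol that occurs more than $0.4s$ times, and it contains $0$ if there are fewer than $0.6s$ nonzero entries. At most two nonzero symbols qualify, and at most one qualifies together with $0$. Hence $|O|\le2$.

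Let $\Lambda$ consist of the messages whose code symbol lies in $O$ in all but at most $B/30$ blocks. If $\Lambda$ held three messages, all three symbols would lie in $O$ outside at most $B/10$ blocks. Some $O$ would then hold three different symbols. So $|\Lambda|\le2$.

Finally, let the friend write, throughout each block, the corresponding symbol of codeword $i$. Call a block *regular* if the friend has more than $0.4s$ turns, the opponent has fewer than $0.6s$, and together they have at most $1.2s$. These three counts have means at least $s/2$, at most $s/2$, and equal to $s$. Their variances are at most $s$. By Chebyshev's inequality, a block is irregular with probability at most $225/s\le1/60$. By Markov's inequality, at most $B/30$ blocks are irregular with probability at least $1/2$.

On $E_0$, the friend's symbol lies in $O$ in every regular block, whatever the opponent does. Indeed, the block has at most $1.2s$ nonzero entries. If the friend's symbol is nonzero, it occurs more than $0.4s$ times. If it is zero, fewer than $0.6s$ entries are nonzero. Therefore $\rho_i\ge1/4\ge\rho$. ∎

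We now build the model. Take $T=\lfloor K/4\rfloor\ge K/8$ and $\bar\lambda=\lambda\vee(1-\lambda)$. Use the class $\Pi(T+2)$, which has $G=(K-T-2)d\ge Kd/4$ slots. Let $I_1,\dots,I_{2^b}$ be the half-open dyadic intervals of length $2^{-b}$ in $[0,1)$.

The baseline covariate is $x=((g,l),v)$, with $g$ a slot, $l\in[b]$ and $v\in\{0,1\}$. Let $e_i(x)$ indicate that the $l$-th binary digit on $I_i$ equals $v$. Define heights in $[-1,1]$ by
$$
\eta_i(x)=\frac\rho{\rho_i}\times\begin{cases}e_i(x),&\lambda\le1/2,\\ e_i(x)-1,&\lambda>1/2.\end{cases}
$$

The first $T$ stages have never-taker rate $\varepsilon$ and complier law $\mu$, and they produce a word $y$. The next covariate picks one of two positions in the list $\Lambda(y)$ uniformly. If that position holds message $i$, the following covariate is the score of a probe of slot $g$ with interval $I_i$ and height $\eta_i(x)$. If the position is empty, a probe of height zero is used. Later covariates are constant. This pair belongs to $\mathcal M(K,d,\varepsilon,m)$.

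Suppose that $\theta_g\in I_i$. By (B.1), the value after the word $y$ is
$$
\tfrac12+\tfrac14\eta_i(x)\mathbf 1\{i\in\Lambda(y)\}.
$$
If $\lambda\le1/2$, the first $T$ steps of Definition 2.1 apply $F$, and $\eta_i\ge0$. If $\lambda>1/2$, they apply $f\mapsto-F(-f)$, and $\eta_i\le0$. The map $F$ is positively homogeneous and commutes with adding constants. In both cases, therefore,
$$
V^\pi(x)=\tfrac12+\tfrac14\eta_i(x)\rho_i=\text{constant}+\tfrac\rho4\,\mathbf 1\{\text{the $l$-th digit of $\theta_g$ equals }v\}.
$$
Lemma B.1 with $w=\rho/4$ and $N=Gb$ gives
$$
\mathfrak R_n\gtrsim(1\wedge K\varepsilon)\left(1\wedge\sqrt{\frac{Kd\,(1\vee K\varepsilon)\log m}{n}}\right).
$$
The pair in Lemma B.2 also belongs to $\mathcal M(K,d,\varepsilon,m)$ and gives the other term. The larger of the two terms is at least half their sum, which proves the theorem. ∎
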